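# EXTENDING COMPATIBLE MARGINALS ON BINARY INTERACTION GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marginal distributions that agree on their overlaps need not come from a joint distribution. For marginals on subsets of variables, Vorob'ev's theorem states that agreement always suffices exactly when the subsets have the running-intersection property. We ask when agreement suffices for marginals on groups of binary interactions, the objects of the binary expansion group intersection network (BEGIN). Running intersection is no longer necessary, and we determine all exceptions. The families for which agreement suffices are assembled along a tree from three kinds of pieces. A piece is a whole group, a group with one coset removed, or a union of six groups whose extension property comes from the fact that every permutation of two-bit patterns is affine. We give an equivalent description by four excluded minors, show that the same classification holds for integer count tables, and recognize the families in polynomial time from their generators. The exceptions are specific to bits: none occurs over an odd prime.

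## 1 INTRODUCTION

Combining marginal information is a basic task in statistics. It arises when tables are released separately, when different studies measure different variables, and when a graphical model is built from local distributions. Marginals of one joint law agree wherever they overlap. For subsets of variables, the converse holds for every choice of marginals if and only if the subsets can be arranged in a running-intersection tree (Vorob'ev, 1962).

BEGIN (Anonymous, 2027) describes conditional independence through intersections of multiplicative groups of binary interactions. Its Theorem 3.6 and Corollary F.2 concatenate compatible marginals on sets of variables along a tree. Its Figure 1(c) and Appendix I also use groups such as $\{1,X_1X_2,X_1X_3,X_2X_3\}$, which correspond to no set of the original variables. This raises a question: *for which families of interaction groups does agreement on the intersections guarantee a joint law?*

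The classical answer does not carry over. The three pair marginals of three bits are the standard example in which agreement is insufficient. After the group above is added to them, agreement is sufficient, although the four groups have no running-intersection ordering.

Section 3 answers the question for every family on any number of bits. Besides single groups, exactly two kinds of exceptional pieces are needed, and they are joined by ordinary BEGIN concatenation. Most of the work lies in proving that no further exception appears in any dimension. Section 4 turns the classification into a pruning algorithm whose cost is polynomial in the number of bits and groups, even when the groups have exponentially many elements.

## 2 RELATED WORK

The marginal problem for subsets of variables was studied by Vorob'ev (1962) and Kellerer (1964). Beeri et al. (1983) treat relations and describe the pruning test for acyclicity. Atserias & Kolaitis (2021) treat count tables. Running intersection is the exact condition in each setting.

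The smallest exceptional pieces are known in other language. The three-bit piece is the moment criterion of Suppes & Zanotti (1981), or the description of the cut polytope of $K_4$ by triangle inequalities. The four-bit piece with six groups is the even Mermin square, for which Okay et al. (2022) show that every vertex of the polytope of compatible marginals is deterministic. Both also follow from the description of cut and cycle polytopes by circuit inequalities (Seymour, 1981; Barahona & Mahjoub, 1986; Barahona & Grötschel, 1986). That description, and the characterization of two-level cycle polytopes derived from it (Gouveia et al., 2012), assume that the interactions have no Fano minor. They therefore cover no family containing a group of order eight.

The closest structural result is due to Douthitt & Oxley (2024a). They prove that a binary matroid is built by joining projective geometries along projective geometries exactly when it has neither $M(C_4)$ nor $M(K_4)$ as an induced minor. In our terms, this describes trees with no exceptional piece. Our two smallest exceptional pieces, $M(K_4)$ and $M^*(K_{3,3})$, are forbidden flats for their class (Douthitt & Oxley, 2024b). We borrow their division of the proof into round matroids and separations, which follows Dirac (1961). To our knowledge, neither the extension problem for arbitrary interaction groups nor the structure of the larger class has been determined before.

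## 3 COMPATIBLE MARGINALS ON INTERACTION GROUPS

**Notation.** For $\boldsymbol X\in\{\pm1\}^p$, the interaction with *label* $g\in\mathbb Z_2^p$ is $X_g=\prod_jX_j^{g_j}$. We identify interactions with labels, so that multiplying interactions adds their labels. Angle brackets denote the generated subgroup, or span.

A *state* of a subgroup $K$ is a homomorphism $s:K\to\{\pm1\}$, that is, a possible list of values of its interactions. A *table* on $K$ is a nonnegative function $q$ on the states. It is a pmf if its total is one and a *count table* if its entries are integers. A table and its *moments* determine each other through

$$\mu(g)=\sum_s q(s)s(g),\qquad q(s)=\frac1{|K|}\sum_{g\in K}\mu(g)s(g).\tag{3.1}$$

Taking the marginal on a subgroup restricts $\mu$ to that subgroup.

Let $\mathcal K$ be a nonempty family of subgroups, with union $E$ and span $G=\langle E\rangle$. We call tables on the members *compatible* if any two have the same marginal on the intersection of their groups. An *extension* is a table on $G$ with all the given marginals. Following Vorob'ev, we call $\mathcal K$ *regular* if compatible pmfs always have an extension. We call it *conformal* if every subgroup contained in $E$ lies in a member of $\mathcal K$. The labels in $G\setminus E$ are the *holes* of $E$.

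### 3.1 THREE KINDS OF PIECES

Let $\boldsymbol A,\boldsymbol B,\boldsymbol C$ be lists of interactions, of lengths $r_A,r_B,r_C$, that together form a basis of a subgroup $H$. The list $\boldsymbol B$ may be empty. As in BEGIN, the *center* is $\langle\boldsymbol B\rangle$ and the *wings* are

$$\mathcal L=\langle\boldsymbol A,\boldsymbol B\rangle\setminus\langle\boldsymbol B\rangle,\qquad \mathcal R=\langle\boldsymbol B,\boldsymbol C\rangle\setminus\langle\boldsymbol B\rangle.$$

We call each of the following sets a *piece on $H$*.

1. The *full piece* is $H$.
2. A *parity piece* is $H\setminus\mathcal L$, where $r_A=1$ and $r_C\ge2$. Equivalently, its holes form a coset that avoids $0$ and has at most $|H|/8$ elements.
3. A *permutation piece* is $H\setminus(\mathcal L\cup\mathcal R)$, where $r_A=r_C=2$. It has $3|H|/8$ holes.

A subgroup inside a piece stays inside when the center is added to it. The maximal subgroups of a parity piece are therefore the $2^{r_C}$ groups

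$$\langle\boldsymbol B,A^{t_1}C_1,\dots,A^{t_{r_C}}C_{r_C}\rangle,\qquad \boldsymbol t\in\{0,1\}^{r_C}.\tag{3.2}$$

Those of a permutation piece are the six groups

$$\langle\boldsymbol B,A_1C',A_2C''\rangle,\qquad C',C''\text{ distinct in }\{C_1,C_2,C_1C_2\}.\tag{3.3}$$

Any two groups in (3.2) span $H$. The groups in (3.3) fall into two triples, and any two from the same triple span $H$. Thus each group lies in the sum of the others without lying in any one of them, and none can come last in a running-intersection ordering.

**Proposition 3.1 (Extension within a piece).** *Compatible tables on the maximal subgroups of a piece have an extension. For count tables, the extension can be chosen to be a count table.*

For a parity piece, one minimum per state of the center determines an extension. For a permutation piece, the given entries are sums along permutations of $4\times4$ matrices. All $24$ permutations occur because all are affine, the fact behind the coding invariance in Appendix O.7 of Anonymous (2027). Assignment duality then gives an extension. Appendix A contains the proof.

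### 3.2 THE CHARACTERIZATION

We call $E$ a *tree of pieces* if there are subgroups $G_1,\dots,G_k$ covering $E$ such that each $E\cap G_j$ is a piece on $G_j$ and, for every $j\ge2$,

$$S_j:=G_j\cap H_{j-1}\subseteq E\cap G_i\ \text{ for some }i<j,\qquad H_{j-1}:=G_1+\dots+G_{j-1}.\tag{3.4}$$

The obstructions are described by two operations. A *restriction* of $E$ is $E\cap H$ for a subgroup $H$. For nonzero $e\in E$, the *contraction* $E/e$ is the image of $E$ in $G/\langle e\rangle$. An *induced minor* is obtained by a sequence of these operations. It is always considered within its own span and up to linear isomorphism.

A *square* is a set $\{0,a,b,c,a+b+c\}$ with $a,b,c$ linearly independent. A *pentagonal set* consists of the zero vector of $\mathbb Z_2^5$, all ten vectors of weight two, and at most two of the five vectors of weight four. There are three pentagonal sets up to isomorphism. We call a label set containing $0$ *admissible* if it has none of these four sets as an induced minor.

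**Theorem 3.2 (Regular families of interaction groups).** *For any family $\mathcal K$ with union $E$, the following statements are equivalent.*

*(a) $\mathcal K$ is regular.*

*(b) Compatible count tables on $\mathcal K$ always extend to a count table.*

*(c) $\mathcal K$ is conformal and $E$ is admissible.*

*(d) $\mathcal K$ is conformal and $E$ is a tree of pieces.*

*In this case, the extension in (a) can be chosen so that, for each $j\ge2$, the interactions in $G_j$ and in $H_{j-1}$ are conditionally independent given those in $S_j$.*

By Theorem 3.2 of Anonymous (2027), the last statement says that the BEGIN cross block vanishes at every join. Part (b) says that compatible tables of counts always arise from a common dataset.

The main step is (c)$\Rightarrow$(d). We call a pair $(U,V)$ of proper subgroups of $G$ a *separation* of $E$ if $E\subseteq U\cup V$. Its *separator* is $U\cap V$. A set with no separation is *round*.

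**Proposition 3.3 (Round sets).** *Every round admissible set is a piece on its span.*

**Proposition 3.4 (Minimal separators).** *Every inclusion-minimal separator of an admissible set $E$ is contained in $E$.*

Appendix A proves (d)$\Rightarrow$(b)$\Rightarrow$(a), and Appendix B proves (a)$\Rightarrow$(c). Appendices C and D prove the two propositions and deduce (c)$\Rightarrow$(d).

### 3.3 EXAMPLES

1. *Three bits.* The groups $\langle X_1,X_2\rangle$, $\langle X_1,X_3\rangle$, and $\langle X_2,X_3\rangle$ cover every interaction except $X_1X_2X_3$. Their union is a parity piece, but the family is not conformal. Adding $\langle X_1X_2,X_1X_3\rangle$ makes it regular.

2. *Four bits.* Take all groups $\langle X_i,X_j\rangle$ and $\langle X_iX_j,X_iX_k\rangle$ on four bits. Their union consists of the interactions of order at most two, which form a pentagonal set. The repair in the first example therefore fails on four bits.

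3. *Products across two vectors.* Consider the constant and all interactions that involve both $\boldsymbol A$ and $\boldsymbol C$. For $r_A=r_C=2$, they form a permutation piece. For $r_A\ge1$ and $r_C\ge3$, restriction to $\langle A_1C_3,C_1,C_2\rangle$ gives a square, so no family with this union is regular.

**Remark 3.5 (Matrix completion and linear programming).** *The Hadamard prism $(\mu(g+h))_{g,h\in K}$ has eigenvalues $|K|q(s)$. Theorem 3.2 thus determines when compatible positive semidefinite prisms always complete to a positive semidefinite prism on $G$. It also determines when the local relaxation of the marginal polytope (Wainwright & Jordan, 2008), formed from tables on $\mathcal K$, gives the exact maximum of $\sum_{g\in E}\theta_gx_g$ for every coefficient vector $\theta$.*

### 3.4 ODD PRIMES

The definitions of regularity and conformality apply to subgroups of $\mathbb Z_\ell^p$, with complex characters as states.

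**Proposition 3.6 (No exceptions over odd primes).** *For an odd prime $\ell$, a family of subgroups of $\mathbb Z_\ell^p$ is regular if and only if it is conformal and its union is a tree of full pieces.*

This case follows from our reduction to induced minors and a theorem of Douthitt and Oxley (Appendix E).

## 4 RECOGNIZING REGULAR FAMILIES

Deleting a member that lies in another member does not affect regularity, so we keep only maximal members. The *trace* of $\mathcal K$ on a subgroup $H$ consists of the maximal groups among $K\cap H$, $K\in\mathcal K$. Let $H'$ be the sum of the members not contained in $H$, with the empty sum equal to $\{0\}$, and put $S=H\cap H'$. We call $H$ a *leaf* if

1. $H$ is the sum of two members, possibly equal;
2. the trace on $H$ is the family of maximal subgroups of a piece on $H$; and
3. $S\ne H$, and $S$ lies in a member.

*Pruning* a leaf replaces all members contained in $H$ by $S$.

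**Theorem 4.1 (Recognition by pruning).** *Prune leaves in any order until none remains. This takes at most $p$ steps, and $\mathcal K$ is regular if and only if only the trivial group is left. Given bases of the members, the procedure runs in time polynomial in $p$ and $|\mathcal K|$.*

Appendix F gives the proof. If every member is generated by a subset of the original bits, then so is every leaf and every group in a trace. Such a trace cannot be (3.2), because only $r_C+1<2^{r_C}$ coordinate subgroups of index two contain the center. It cannot be (3.3), because three nontrivial coordinate subgroups cannot be pairwise complementary modulo the center. Only full pieces occur, and Theorem 4.1 reduces to the classical acyclicity test and Vorob'ev's theorem for bits.

## 5 DISCUSSION

For subsets of variables, the existence of extensions and their construction by conditional independence are governed by the same condition. For interaction groups they differ, and parity and permutation pieces account for the entire difference.

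Two questions remain open. The first is the classification for general finite abelian groups, including variables with values in $\mathbb Z_4$. The second concerns estimation. In a regular family, any estimates that agree on the intersections come from a joint law, and the statistical cost of imposing this agreement has yet to be determined.

## AI USE STATEMENT

An AI system developed the results and wrote this manuscript. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

All proofs appear in the appendix, and none relies on computer enumeration. External results are stated where they are used.

## REFERENCES

Anonymous. Binary expansion group intersection network. Submission to ICLR, 2027.

Albert Atserias and Phokion G. Kolaitis. Structure and complexity of bag consistency. In *Proceedings of PODS*, 2021.

Francisco Barahona and Martin Grötschel. On the cycle polytope of a binary matroid. *Journal of Combinatorial Theory, Series B*, 40:40–62, 1986.

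Francisco Barahona and Ali Ridha Mahjoub. On the cut polytope. *Mathematical Programming*, 36:157–173, 1986.

Catriel Beeri, Ronald Fagin, David Maier, and Mihalis Yannakakis. On the desirability of acyclic database schemes. *Journal of the ACM*, 30(3):479–513, 1983.

Michel Deza and Monique Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

Gabriel A. Dirac. On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 25:71–76, 1961.

James Dylan Douthitt and James Oxley. Chordal matroids arising from generalized parallel connections. *Advances in Applied Mathematics*, 153:102631, 2024a.

James Dylan Douthitt and James Oxley. Chordal matroids arising from generalized parallel connections II. arXiv:2405.02099, 2024b. Corrected version, 2026.

João Gouveia, Monique Laurent, Pablo A. Parrilo, and Rekha Thomas. A new semidefinite programming hierarchy for cycles in binary matroids and cuts in graphs. *Mathematical Programming*, 133:203–225, 2012.

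Hans G. Kellerer. Verteilungsfunktionen mit gegebenen Marginalverteilungen. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 3:247–270, 1964.

Cihan Okay, Ho Yiu Chung, and Selman Ipek. Mermin polytopes in quantum computation and foundations. arXiv:2210.10186, 2022.

James Oxley. *Matroid Theory*. Oxford University Press, 2nd edition, 2011.

Alexander Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

Paul D. Seymour. Matroids and multicommodity flows. *European Journal of Combinatorics*, 2:257–290, 1981.

Patrick Suppes and Mario Zanotti. When are probabilistic explanations possible? *Synthese*, 48:191–199, 1981.

Nikolai N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and Its Applications*, 7(2):147–163, 1962.

Martin J. Wainwright and Michael I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1(1–2):1–305, 2008.

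# APPENDIX

We repeatedly use the fact that a subgroup contained in the union of two subgroups lies in one of them. For $K\subseteq H$, a *cell* of $K$ is the set of states of $H$ with a given restriction to $K$.

## A CONSTRUCTION OF EXTENSIONS

### A.1 Proof of Proposition 3.1

A full piece needs no argument. In the other cases, compatible tables define moments on the piece. Assign moment zero to each hole, and let $\nu$ be the real function on the states of $H$ given by (3.1). Its sums over the cells of the maximal subgroups are the given entries. These sums are nonnegative, and they are integers in the count case.

**Parity pieces.** For any $\boldsymbol b,\boldsymbol c,\boldsymbol c'$, the states $(1,\boldsymbol b,\boldsymbol c)$ and $(-1,\boldsymbol b,\boldsymbol c')$ form a cell of the group in (3.2) for which $t_i=1$ exactly when $c_i\ne c_i'$. Define

$$q(a,\boldsymbol b,\boldsymbol c)=\nu(a,\boldsymbol b,\boldsymbol c)-a\min_{\boldsymbol c'}\nu(1,\boldsymbol b,\boldsymbol c').$$

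This changes no cell sum. An entry with $a=-1$ is a cell sum of $\nu$. An entry with $a=1$ is nonnegative and is a difference of two cell sums. Hence $q$ is an extension, with integer entries in the count case.

**Permutation pieces.** Fix $\boldsymbol b$ and write $\nu$ as a $4\times4$ matrix $(\nu_{ij})$ indexed by the values of $\boldsymbol A$ and $\boldsymbol C$. Each group in (3.3) has four cells at this $\boldsymbol b$. Together they are the graphs of the $24$ affine bijections between two-bit patterns, hence of all permutations.

We use Egerváry's theorem (Schrijver, 2003, Chapter 17). For a real square matrix $(R_{ij})$, there are $u_i,v_j$ such that $R'_{ij}=R_{ij}-u_i-v_j$ is nonnegative and vanishes along some permutation. If the matrix has integer entries, then $u_i,v_j$ can be chosen to be integers.

Apply the theorem to $R_{ij}=\nu_{ij}-\nu_{i1}-\nu_{1j}+\nu_{11}$. Each $R_{ij}$ is zero or a difference of two permutation sums, so it is an integer in the count case. The permutation sums of $\nu$ exceed those of $R'$ by a constant $\tau$. Since the least permutation sum of $R'$ is zero, $\tau$ is a cell sum of $\nu$. Adding $\tau$ to every entry in the first row of $R'$ gives the required table at $\boldsymbol b$. □

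### A.2 Proof of (d)$\Rightarrow$(b)$\Rightarrow$(a) and the final assertion

Assume (d). Compatible tables define moments $\mu$ on $E$. By conformality, they induce compatible tables on the maximal subgroups of every piece. Proposition 3.1 gives a table on each $G_j$ with moments $\mu$ on $E\cap G_j$.

Suppose that a table $q'$ on $H_{j-1}$ extends the first $j-1$ of these, and let $q''$ be the table on $G_j$. By (3.4), they have a common marginal $q_{S_j}$ on $S_j$. A state of $H_j$ is a pair $(s',s'')$ of states of $H_{j-1}$ and $G_j$ with the same restriction $s$ to $S_j$.

For count tables, both sides have equally many records over each $s$. Matching these records gives a count table on $H_j$. For pmfs, use $q'(s')q''(s'')/q_{S_j}(s)$, with value zero when the denominator vanishes. Induction proves (b) and the conditional independence statement.

Now assume (b). The compatible systems of pmfs form a polytope with rational vertices. A multiple of each vertex is a system of count tables, so each vertex has an extension. Convex combinations give (a). □

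## B NECESSARY CONDITIONS

We call a function on a subgroup *valid* if it is the moment function of a pmf. A valid function remains valid when it is extended by zero to a larger subgroup, since this spreads each probability uniformly over its cell.

**Lemma B.1.** *A regular family is conformal.*

*Proof.* Suppose that a subgroup $K\subseteq E$ lies in no member. Then $|K|>2$. Put $t=2/|K|$, and let $\mu$ equal $1$ at $0$, $-t$ on $K\setminus\{0\}$, and zero elsewhere. On a subgroup $K'\subseteq K$, formula (3.1) gives $\{1-t(|K'|-1)\}/|K'|$ at the trivial state and $(1+t)/|K'|$ at every other state. Thus $\mu$ is valid on every proper subgroup of $K$, and hence on every member. It is not valid on $K$, so it has no extension. □

We call $E$ *extendable* if every function on $E$ that is valid on all subgroups contained in $E$ extends to a valid function on $\langle E\rangle$. The union of a regular family is extendable.

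**Lemma B.2.** *Induced minors of an extendable set are extendable.*

*Proof.* For $E\cap H$, extend the given function by zero to $E$, apply extendability, and restrict the result. For $E/e$, compose the given function with the quotient map. Subgroups in $E$ map onto subgroups in $E/e$, so the composite is valid on each of them. It has a valid extension $\mu$ with $\mu(e)=1$. The interaction $X_e$ then equals one almost surely, so $\mu$ descends to a valid function on the quotient. □

**Lemma B.3.** *Squares and pentagonal sets are not extendable.*

*Proof.* Subgroups in a square have order at most two. The values $\mu(a)=\mu(b)=\mu(c)=1$ and $\mu(a+b+c)=-1$, with $\mu(0)=1$, are valid on each of them and have no extension.

Now let $E$ be pentagonal. Write $d_i$ for the weight-four vector that vanishes at coordinate $i$, and number the coordinates so that $d_3,d_4,d_5\notin E$. The span is the even-weight subgroup. Its states are the vectors $\boldsymbol y\in\{\pm1\}^5$ up to a global sign: the trivial state, five single flips, and ten double flips. Let $\nu$ equal $-1/11$ at the trivial state, $1/11$ at each double flip and at the flips of coordinates $1$ and $2$, and zero elsewhere. Its total is one.

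Let $K\subseteq E$ be a subgroup. Only the cell containing the trivial state could have a negative sum. This cell is a nontrivial group of states, because $K$ is proper. If it contains a double flip, its sum is nonnegative. Otherwise it consists of the trivial state and the flip of one coordinate $i$. Then $d_i\in K$, so $i\le2$ and the sum is zero. Hence the moments of $\nu$ are valid on $K$.

The function $\sum_{i<j}y_iy_j$ uses only labels in $E$. It equals $10$, $2$, and $-2$ on the three kinds of states, so its mean under any pmf is at least $-2$. This is the pentagonal inequality (Deza & Laurent, 1997). Its mean under $\nu$ is $(-10+4-20)/11<-2$. □

The three lemmas prove (a)$\Rightarrow$(c).

## C PROOF OF PROPOSITION 3.3

We call a subgroup $L\subseteq G$ of order four an *empty line* if $L\cap E=\{0\}$. If $a+L\subseteq E$, then the restriction to $L\cup(a+L)$ is a square. Every admissible set therefore satisfies

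$$\text{every coset of an empty line contains a hole.}\tag{C.1}$$

In particular,

$$\text{if }a,\ a+z,\ b,\ b+z\in E,\text{ then }z,\ a+b,\ a+b+z\text{ are not all holes.}\tag{C.2}$$

Let $E$ be round and admissible. Put $N=|G|$ and $D=G\setminus E$, and assume $D\ne\varnothing$. We use induction on $N$. For nonzero $e\in E$, the contraction $E/e$ is admissible. It is also round, because the preimages of a separation would separate $E$. Hence it is a piece. The preimage of its set of holes is

$$D_e=D\cap(D+e).$$

Each $D_e$ is consequently of one of two types:

(I) it is empty, or it is a coset avoiding $0$ with at most $N/8$ elements;

(II) it is the set of $3N/8$ holes of a permutation piece on $G$ whose center contains $e$.

### C.1 Some $D_e$ has type (II)

Fix such an $e$, let $W$ be the center, and put $M=D\setminus D_e$. We prove that $M=\varnothing$, so that $E$ is a permutation piece.

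Let $u_i$ and $v_j$, for $i,j\in\mathbb Z_3$, be the cosets of $W$ that make up the two wings. We call the nine remaining nonzero cosets $u_i+v_j$ *boxes*. Place $u_i+v_j$ in row $i+j$ and column $i-j$ of a $3\times3$ grid. Two distinct boxes in a common row or column add to its third box. Any other two distinct boxes add to a coset contained in $D_e$.

For nonzero $w\in W\cap E$, we have $D_w\supseteq D_e$. The sizes in (I) and (II) force equality. Thus

$$\text{no two points of }M\text{ differ by a nonzero element of }W\cap E.\tag{C.3}$$

**The center has no hole.** Suppose $z\in W\setminus E$. Then $z\in M$, and (C.3) gives $z+e\in E\setminus\{0\}$. Every box contains two labels of $E$ that differ by $z$. This is clear if the box misses $M$. If it contains $m\in M$, take $m+e$ and $m+e+z$ by (C.3). Two boxes in different rows and columns now contradict (C.2).

Hence $W\subseteq E$. The set $M$ lies in the boxes, with at most one point in each. We call a box *marked* if it meets $M$. Suppose that $M\neq\varnothing$.

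**Marked boxes fill rows and columns.** Fix $m\in M$. There are $|W|$ ways to write $m$ as a sum of one point from each of the other two boxes in its row, and likewise for its column. If both the row and the column gave a representation with both terms in $E$, then (C.2) would fail with $z=m$. So in one of the two directions every representation uses a point of $M$.

At most two such points are available, and each occurs in one representation. It follows that $W=\{0,e\}$ and $N=32$. Moreover, the other two boxes contain points $m',m''\in M$ that occur in different representations, so

$$m'+m''=m+e\in E.\tag{C.4}$$

The marked boxes are thus a union of rows and columns. The unmarked boxes form a rectangle $I\times J$ that is not the whole grid.

**A count.** Let $g\in E$ lie in the box $u_i+v_j$. Exactly two pairs with difference $g$ lie in $D_e$, namely those joining $u_i$ to $v_j$. Let $t(g)$ count the other pairs of holes with difference $g$. Since $|D_g|\le4$ or $|D_g|=12$, we have $t(g)\in\{0,4\}$.

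Each marked box outside the row and column of $g$ contributes one pair. The only other contributions are pairs $m',m''\in M$ with sum $g$, which occupy the other two boxes of its row or column. There are three cases.

- If every box is marked, choose $g$ by (C.4). Then $t(g)\ge5$.
- Suppose the rectangle is nonempty and $|J|=1$. In a row from $I$, let $g$ be the sum of the two points of $M$. It lies in an unmarked box, and $t(g)\ge5$. The case $|I|=1$ is symmetric.
- If $|I|,|J|\ge2$, choose $g$ in an unmarked box. Then $t(g)=4-(|I|-1)(|J|-1)\in\{2,3\}$.

Each case is a contradiction, so $M=\varnothing$.

### C.2 Every $D_e$ has type (I), and there is no empty line

Here the sum of two distinct holes lies in $E\setminus\{0\}$. We show that $D$ is closed under sums of three elements, and hence is a coset. A coset of size $N/2$ would prevent $E$ from spanning $G$. A coset of size $N/4$ would make $E$ a union of two proper subgroups. So $E$ will be a parity piece.

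Suppose that $d_1,d_2,d_3\in D$ and $e=d_1+d_2+d_3\in E$. The $d_i$ are distinct and $e\ne0$, so they span a group $P$ of order eight. Put $w_i=e+d_i$, the sum of the other two holes, and $W=\{0,w_1,w_2,w_3\}$. Then $E\cap P=W\cup\{e\}$.

The coset $D_{w_i}$ meets $P$ in the two points $d_j$ with $j\ne i$. Its image $Q_i$ in $G/P$ is therefore a subgroup of order $|D_{w_i}|/2\le N/16$. In particular, $Q_i$ is proper.

We claim that $Q_1\cup Q_2\cup Q_3=G/P$. Suppose that a coset $x$ lies outside this union. Two distinct holes in $x$ can differ only by $e$. Hence $D\cap x\subseteq\{d_4,d_5\}$ for some $d_4\in x$ and $d_5=d_4+e$. The vectors $d_1,\dots,d_5$ span $P\cup x$, and their only linear relation is that their sum is zero. Mapping them to the five weight-four vectors of $\mathbb Z_2^5$ shows that $E\cap(P\cup x)$ is pentagonal. This proves the claim.

No two of the $Q_i$ cover $G/P$. Choose $x_1\in Q_1\setminus(Q_2\cup Q_3)$ and $x_2\in Q_2\setminus(Q_1\cup Q_3)$. Then $x_3=x_1+x_2$ lies in neither $Q_1$ nor $Q_2$, so it lies in $Q_3$. Choose $t_i\in D_{w_i}\cap x_i$.

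Replacing some $t_i$ by $t_i+w_i$ moves $t_1+t_2+t_3$ through an entire coset of $W$ in $P$. This sum is never zero, since there is no empty line. The coset is therefore $e+W$, and we may arrange that $t_1+t_2+t_3=d_1$.

Put $g=t_1+t_2\in E\setminus\{0\}$. Since

$$t_1+g=t_2,\qquad d_1+g=t_3,\qquad d_2+g=t_3+w_3,$$

the coset $D_g$ contains $t_1,d_1,d_2$. It then contains their sum $t_1+w_3$. Thus $t_1\in D_{w_3}$, contradicting $x_1\notin Q_3$.

### C.3 Every $D_e$ has type (I), and there is an empty line

Let $L$ be any empty line. For nonzero $x\in G/L$, put $h(x)=|D\cap x|$, which is positive by (C.1). If $e\in E\cap x$, then $D_e\cap L=(D\cap x)+e$. This is a coset avoiding $0$, so $h(x)\le2$. Moreover,

$$\text{for }e\in E\cap x\text{ and }y\in G/L,\text{ the set }D_e\cap y\text{ is empty or a translate of }D\cap x.\tag{C.5}$$

**No coset has four holes.** Suppose $h(y)=4$. Choose a nonzero $e\in E$, let $x$ be its coset, and put $y'=x+y$. Then $D\cap y'=D_e\cap y'$ is a translate of $D\cap x$. Hence $E\cap y'$ is a translate of $E\cap x$, which has at least two points. We obtain $a,a+l\in E\cap x$ and $b,b+l\in E\cap y'$ with $l\in L\setminus\{0\}$. Both $a+b$ and $a+b+l$ lie in $y\subseteq D$, contrary to (C.2).

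**No coset has two holes.** Suppose $D\cap x=\{d,d+l\}$. Then $L'=\{0,l,d,d+l\}$ is another empty line. Let $y,y'$ be nonzero cosets of $L$ with sum $x$. Arrange the four pairs $\{g,g+l\}$ in $y\cup y'$ in a $2\times2$ array whose rows are cosets of $L$ and whose columns are cosets of $L'$.

By (C.1), every row and column contains a hole. So both entries of some diagonal contain a hole. This gives holes $d'\in y$ and $d''\in y'$ with $e=d'+d''\in x\setminus L'=E\cap x$. By (C.5) and $h\le2$,

$$D\cap y=\{d',d'+l\},\qquad D\cap y'=\{d'',d''+l\}.$$

Taking complements within $y$ and $y'$ gives $(E\cap y)+(E\cap y')=E\cap x$. Every nonzero coset now has two holes with difference $l$ and can take the role of $x$. Hence $E\cup\{l\}$ is a proper subgroup of $G$, which is impossible.

**Every nonzero coset has one hole.** We have proved this for every empty line. In particular, two distinct empty lines share no hole, since otherwise two holes of the second would lie in one nonzero coset of the first.

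Let $\sigma(x)$ be the hole in $x$. We call a triple $\{x,y,x+y\}$ of nonzero elements of $G/L$ a *triangle* and give it the *color* $\sigma(x)+\sigma(y)+\sigma(x+y)\in L$. For nonzero $l\in L$ and $e=\sigma(x)+l\in E$,

$$D_e=\{l,\sigma(x)\}\cup\{\sigma(y):\{x,y,x+y\}\text{ has color }l\}.\tag{C.6}$$

The quotient $G/L$ is nontrivial because $E$ spans $G$. If it has no triangles, or if all triangles have the same nonzero color, then (C.6) gives some $D_e$ with $N/4$ elements. This contradicts (I). Thus $|G/L|\ge4$, and if $|G/L|=4$, the unique triangle has color zero. In that case $D\cup\{0\}$ is the union of two complementary empty lines, and $E$ is a permutation piece.

Suppose finally that $|G/L|\ge8$, and let $\Pi$ be a subgroup of $G/L$ of order eight. It has seven triangles, and any two of them meet. A triangle of color zero gives an empty line, so there is at most one. Two of the others then share a nonzero color $l$ and meet in some $x$.

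By (C.6), the coset $D_{\sigma(x)+l}$ has between six and eight points over $\Pi$. This number is a power of two, so $\{l\}\cup\sigma(\Pi\setminus\{0\})$ is a coset. Consequently $l+\sigma(y)+\sigma(y')=\sigma(y+y')$ for distinct nonzero $y,y'\in\Pi$. All triangles of $\Pi$ have color $l$.

Two triangles that meet lie in a common $\Pi$, and any two triangles meet a common third. Hence all triangles have the same nonzero color, which was excluded. □

## D SEPARATORS AND THE TREE OF PIECES

A *circuit* is a minimal nonempty set of nonzero labels with sum zero. The next lemma is Lemma 2.4 of Douthitt & Oxley (2024b) in our notation. We include a short proof.

**Lemma D.1.** *Let $E\subseteq U\cup V$ be admissible, where $U=\langle E\cap U\rangle$ and $V=\langle E\cap V\rangle$. Then $E\cap U\cap V$ spans $U\cap V$.*

*Proof.* Put $S_0=\langle E\cap U\cap V\rangle$. Define $\phi:E\to G/S_0$ by $\phi(e)=e+S_0$ on $E\cap U$ and $\phi(e)=0$ on $E\cap V$. It suffices to extend $\phi$ to a homomorphism on $G$, since the two formulas then agree on $U\cap V$.

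If no such extension exists, choose a smallest zero-sum set $Z\subseteq E\setminus\{0\}$ on which $\phi$ has nonzero sum. It is a circuit. A circuit of size three lies in $U$ or in $V$, so $|Z|\ge4$.

Suppose $e\in E\cap\langle Z\rangle$ lies outside $Z\cup\{0\}$. Then $Z$ splits into two sets of size at least two, each with sum $e$. Adding $e$ to each gives two smaller zero-sum sets, and $\phi$ has nonzero sum on one of them. Hence $E\cap\langle Z\rangle=Z\cup\{0\}$. Contracting $|Z|-4$ of its labels gives a square, a contradiction. □

### D.1 Proof of Proposition 3.4

We use induction on $\dim G$. Let $S=U\cap V$ be a minimal separator, and suppose $S\not\subseteq E$. By minimality, replacing $U$ and $V$ by $\langle E\cap U\rangle$ and $\langle E\cap V\rangle$ does not change $S$. Lemma D.1 then shows that $E\cap S$ spans $S$. Both $U$ and $V$ strictly contain $S$, because they are proper and $U+V=G$.

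**The separator has one hole.** For nonzero $e\in E\cap S$, the group $S/\langle e\rangle$ is a minimal separator of $E/e$, since a smaller separator would lift to $E$. By induction, it is contained in $E/e$. So no two holes in $S$ differ by $e$. Two distinct holes in $S$ would therefore span an empty line $L$ with $e+L\subseteq E$, contrary to (C.1). Thus $S$ has exactly one hole $z$, and $\dim S\ge2$.

We claim that

$$\text{some }F\subseteq E\cap U\text{ satisfies }\langle F\rangle\cap S=\{0,z\}.\tag{D.1}$$

**The case $\dim S=2$.** Write $S=\{0,a,b,z\}$. If a circuit $Z\subseteq E\cap U$ contains $a$ and $b$, take $F=Z\setminus\{a,b\}$. Its sum is $z$, and $F\cup\{a\}$ is independent, so (D.1) holds.

Otherwise $a$ and $b$ lie in different connected components of the matroid on $E\cap U\setminus\{0\}$. A matroid is the direct sum of its components (Oxley, 2011, Chapter 4). Hence $U$ is a direct sum of subgroups $U_1\ni a$ and $U_2\ni b$ that cover $E\cap U$. Since $U\neq S$, we may assume $U_1\ne\{0,a\}$. Now

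$$U_1\cap(U_2+V)=U_1\cap(U_2+S)=\{0,a\},$$

so $(U_1,U_2+V)$ is a separation with a smaller separator. This is a contradiction.

**The case $\dim S\ge3$.** Two proper subgroups cover at most $3|S|/4$ elements of $S$, so $E\cap S$ is round. We show that $E\cap U$ is also round.

Otherwise, induction gives a separation $(U_1,U_2)$ of $E\cap U$ with $T=U_1\cap U_2\subseteq E$ and with each $U_i$ spanned by labels of $E$. As $E\cap S$ is round, we may assume $S\subseteq U_2$. Put $G'=U_2+V$. Then $U_1\cap G'=T$, so $(U_1,G')$ separates $E$. If $U_2=S$, then $T\subsetneq S$, contrary to minimality.

Thus $U_2\ne S$, and $(U_2,V)$ is a separation of $E\cap G'$ with separator $S$. By induction, $E\cap G'$ has a separation $(U',V')$ whose separator $S'$ lies in $S\cap E$. The subgroup $T$ lies in one side, say $U'$. Then $(U'+U_1)\cap G'=U'+T=U'$. Hence $(U'+U_1,V')$ separates $E$ with separator $S'\subsetneq S$, again contrary to minimality.

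By Proposition 3.3, $E\cap U$ is a piece on $U$, and it is not full. Suppose it is a permutation piece with center $W$. Every element of $z+(S\cap W)$ is a hole, so $S\cap W=\{0\}$. The image of $S$ in the four-dimensional group $U/W$ then has dimension at least three and meets both wings. This gives two holes in $S$, a contradiction.

Hence $E\cap U$ is a parity piece and has at most $|U|/8$ holes. The set $U\setminus S$ consists of at least $|U|/4$ disjoint pairs $\{f,f+z\}$. One of them lies in $E$ and satisfies (D.1).

**Conclusion.** By symmetry, some $F'\subseteq E\cap V$ satisfies $\langle F'\rangle\cap S=\{0,z\}$. The group $\langle F\rangle+\langle F'\rangle$ meets $U$ in $\langle F\rangle$ and meets $V$ in $\langle F'\rangle$. The restriction of $E$ to it is therefore covered by these two subgroups, whose intersection is $\{0,z\}$. Lemma D.1 gives $z\in E$, a contradiction. □

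### D.2 Proof of (c)$\Rightarrow$(d)

In a tree of pieces, every subgroup contained in $E$ lies in a single $G_j$. Indeed, it lies in $G_k$ or in $H_{k-1}$, and $G_1,\dots,G_{k-1}$ is a tree of pieces for $E\cap H_{k-1}$.

We prove by induction on dimension that, for admissible $E$ and any subgroup $T\subseteq E$, there is a tree of pieces with $T\subseteq G_1$. Proposition 3.3 covers round sets. Otherwise, Proposition 3.4 gives a separation $(U,V)$ with $S=U\cap V\subseteq E$ and with both sides spanned by labels of $E$. We may assume $T\subseteq U$.

List a tree of pieces for $E\cap U$ whose first group contains $T$. Follow it by a tree of pieces $G_1',G_2',\dots$ for $E\cap V$ with $S\subseteq G_1'$. The group $G_1'$ meets $U$ in $S$, which lies in one group of the first list. For $j\ge2$,

$$V\cap(U+G_1'+\dots+G_{j-1}')=G_1'+\dots+G_{j-1}',$$

so the later intersections in (3.4) are unchanged. The combined list is a tree of pieces. This completes the proof of Theorem 3.2. □

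## E PROOF OF PROPOSITION 3.6

Sufficiency follows from the gluing in Appendix A.2. For necessity, the proofs of Lemmas B.1 and B.2 hold with complex characters, with $s(g)$ conjugated in the inversion formula. A regular family is thus conformal, and all induced minors of its union $E$ are extendable.

Consider a union of $k$ cyclic subgroups of order $\ell$ in $\mathbb Z_\ell^2$, where $3\le k\le\ell$. Its matroid is $U_{2,k}$. It is not extendable: place point masses at the trivial state on two of the subgroups and at nontrivial states on the others.

Theorem 1.2 of Douthitt & Oxley (2024b) states that, for an odd prime $\ell$, a simple $GF(\ell)$-representable matroid without these induced minors is built from projective geometries over $GF(\ell)$ by generalized parallel connections across such geometries. The rank of a connection is the sum of the ranks of its parts minus the rank of their common part. The spans of the parts therefore meet in the span of the common projective geometry, which lies in $E$ by counting points. So $E$ is a subgroup or has a separator contained in $E$. The same holds for its restrictions, and Appendix D.2 gives a tree of full pieces. □

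## F PROOF OF THEOREM 4.1

**Pruning does not change regularity.** Let $H$ be a leaf. Members contained in $H$ meet $H'$ inside $S$, and $S$ lies in a member. The pruned family is therefore the trace on $H'$. Traces of a regular family are regular, by extending moments by zero.

Conversely, suppose that the trace on $H'$ is regular. The trace on $H$ is regular by Proposition 3.1. Compatible pmfs on $\mathcal K$ thus give pmfs on $H$ and $H'$, which agree on $S\subseteq E$. Glue them as in Appendix A.2. Every member lies in $H$ or $H'$, so the result is an extension.

**A nontrivial regular family has a leaf.** Take a tree of pieces with $k$ minimal, and put $H=G_k$ and $H_0=S_1=\{0\}$. Then $S_k\ne H$. Every member lies in $H$ or $H_{k-1}$, so $H'\subseteq H_{k-1}$ and $S\subseteq S_k\subseteq E$. Conformality gives the second and third conditions for a leaf.

Let $K\ne S_k$ be a maximal subgroup of $E\cap H$. A member containing $K$ cannot lie in $H_{k-1}$, since that would force $K=S_k$. It lies in $H$ and hence equals $K$. So all maximal subgroups of the piece, except possibly $S_k$, are members. For a full piece, $H$ itself is a member. For the other pieces, the observations after (3.3) give two members with sum $H$.

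**Cost.** Each pruning replaces the span $H+H'$ by the smaller group $H'$ and does not increase the number of members. There are at most $p$ prunings, with at most $|\mathcal K|^2$ candidates for each. Sums, intersections, and inclusions are computed by Gaussian elimination.

To test a trace, let $W$ be the intersection of its groups. It has the form (3.2) exactly when it consists of $[H:W]/2\ge4$ subgroups of index two and some label of $H$ lies in none of them. The last condition is a linear system. It has the form (3.3) exactly when $[H:W]=16$ and its image in $H/W$ belongs to a fixed finite list. The full case is immediate. Every step therefore takes polynomial time. □
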